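# Convergence and Inconsistency of SPAWN in Nonlinear Local Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sum-Product Algorithm over a Wireless Network (SPAWN) with nonlinear measurements and no parametric approximation of the beliefs. For sequentially localizable networks with small Gaussian noise, we show that the algorithm is governed by the iteration matrix of Gaussian SPAWN for the linearized model. If this matrix has spectral radius below one, the beliefs converge geometrically, with no initial guess. If the noise excites an unstable mode, the error grows to a size that does not depend on the noise level. The second case occurs in range-based localization. We give a planar network of three anchors and three sensors in which each sensor can locate itself from the anchors alone. Yet, with probability at least one half in the low-noise limit, SPAWN moves all three estimates a fixed distance from the truth and keeps them away forever. Finally, we show that raising the broadcast beliefs to a large enough fixed power restores convergence on every reciprocal network in our class, with an error covariance arbitrarily close to the Cramér–Rao bound.

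## I. Introduction

In cooperative localization, the sensors of a wireless network estimate their positions from measurements to anchors and to one another. A standard method is SPAWN, introduced by Wymeersch, Lien and Win [1]. It resembles belief propagation, except that each sensor broadcasts one belief to all its neighbors instead of sending a separate message to each.

Leng, Tay, Quek and Shin [2] analyzed the Gaussian version, gSPAWN, for linear measurements. They proved convergence of the covariances, and convergence in mean when a matrix $Q$ has spectral radius below one. They gave a linear example, with self-loops and unequal noise in the two directions of a link, in which this condition fails. They left open the convergence of general SPAWN for nonlinear parameter estimation.

The other convergence results for SPAWN that we know of also concern Gaussian messages. They cover scalar frequency offsets [3] and high-order Gaussian models [4]. Related work treats localization with linearized measurements [5] and Gaussian belief propagation [6], [7]. For non-Gaussian belief propagation, contraction conditions such as those of [8] require weak interactions, whereas accurate measurements give arbitrarily strong ones. Yates et al. [9] study how beliefs become Gaussian far from the prior factors. None of these results determines whether the algorithm of [1] converges for range measurements, or whether its long-run error vanishes with the noise.

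In this paper, we address both questions in the low-noise regime. Theorems 1 and 2 transfer the stability and the instability of gSPAWN to the exact nonlinear algorithm. Theorem 3 gives a modification that converges on reciprocal networks without a spectral assumption. Theorem 4 shows that unmodified SPAWN is inconsistent for range-based localization, even when both ends of each link use the same measurement.

For a fixed number of iterations, the low-noise limit follows from Laplace's method. The difficulty is to control infinitely many iterations at a fixed noise level, because errors in the log-beliefs are summed over all neighbors at each step. We do this by constructing a class of beliefs that the exact update preserves. We use the Brascamp–Lieb inequality [10], [11], computation trees [6], and a splitting into near and far regions modeled on Hairer and Mattingly's proof of Harris' theorem [12].

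Section II gives the model and Section III the algorithm. Section IV contains the convergence analysis, Section V treats range-based localization, and Section VI concludes.

*Notations:* We write $|\cdot|$ for Euclidean and operator norms, $r(A)$ for the spectral radius, and $\preceq$ for the positive semi-definite order. Subscripts $x,y$ on a function denote partial derivatives. The positive constants $c,C$ may change from line to line. A threshold implied by "for small $\sigma$" may depend on all quantities already fixed, including the noise realization.

## II. System Model

Sensor $i\in\{1,\dots,n\}$ has a parameter $s_i$ in the interior of a compact set $\Omega\subset\mathbb R^d$, and a set $\mathcal B_i$ of neighboring sensors. It observes

$$
d_{i0}=h_{i0}(s_i)+\sigma\omega_{i0},\qquad d_{ij}=h_{ij}(s_i,s_j)+\sigma\omega_{ij}\quad(j\in\mathcal B_i).\tag{1}
$$

The vector $d_{i0}$ collects the anchor measurements, with $h_{i0}=0$ if there are none. Each noise vector is standard Gaussian, and their collection $\omega$ is jointly Gaussian. Unequal variances are absorbed into the functions $h$. The measurements are taken once.

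At the true parameters, let $G_{ij}$ and $-H_{ij}$ be the Jacobians of $h_{ij}$ in its first and second arguments, and let $G_{i0}$ be the Jacobian of $h_{i0}$.

**Assumption 1.**

(i) All measurement functions are Lipschitz, and are $C^3$ near the true parameters. For $j\in\mathcal B_i$, the map $x\mapsto h_{ij}(x,\cdot)\in L^1(\Omega)$ is $C^2$ near $s_i$.

(ii) There are $\gamma\in(0,1]$ and sets $\mathcal A_i\subset\mathcal B_i\cap\{1,\dots,i-1\}$ such that, for all $x\in\Omega$,

$$
|h_{i0}(x)-h_{i0}(s_i)|^2+\sum_{j\in\mathcal A_i}|h_{ij}(x,s_j)-h_{ij}(s_i,s_j)|^2\ge\gamma|x-s_i|^2.\tag{2}
$$

(iii) For each $j\in\mathcal B_i$, the sum of $G_{ik}^TG_{ik}$ over $k\in(\mathcal B_i\cup\{0\})\setminus\{j\}$ is positive definite.

Part (i) holds for ranges between distinct points when $d\ge2$, since the second derivatives of $|x|$ are locally integrable. Part (ii) says that the sensors can be located one after another, so most of them need not hear an anchor. Part (iii) says that no direction is observed through only one neighboring sensor. All three hold for range measurements on trilateration networks [13] in general position.

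## III. The SPAWN Algorithm

### A. Beliefs and Messages

Fix $\alpha\ge1$. With uniform priors on $\Omega$, consider the update

$$
b_i^{(l)}(x)\propto p(d_{i0}\mid x)\prod_{j\in\mathcal B_i}\int_\Omega p(d_{ij}\mid x,y)\,b_j^{(l-1)}(y)^\alpha\,dy.\tag{3}
$$

SPAWN is the case $\alpha=1$. Larger values are needed only in Theorem 3.

A sensor stays silent until it has a first fix. That is, $b_1^{(0)},\dots,b_n^{(0)}$ are computed in order from (3), with $\mathcal A_i$ in place of $\mathcal B_i$ and $b_j^{(0)}$ on the right. The estimate $\hat s_i^{(l)}$ is a maximizer of $b_i^{(l)}$, and its error is $\mu_i^{(l)}=\hat s_i^{(l)}-s_i$.

Until Section V, we translate each sensor's coordinates so that $s_i=0$, and subtract constants so that every $h$ vanishes at the origin. Put

$$
F_i^{(l)}(x)=-\sigma^2\log\frac{b_i^{(l)}(x)}{b_i^{(l)}(0)},\qquad U_{ij}=\tfrac12|h_{ij}-\sigma\omega_{ij}|^2 .
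$$

Up to an additive constant, (3) becomes

$$
F_i^{(l)}=U_{i0}+\sum_{j\in\mathcal B_i}M_{ij}[\alpha F_j^{(l-1)}],\qquad
M_{ij}[F](x)=-\sigma^2\log\int e^{-(U_{ij}(x,y)+F(y))/\sigma^2}dy.\tag{4}
$$

### B. The Associated gSPAWN Recursion

For $J\succ0$, let $W_{ij}(J)=(I+H_{ij}J^{-1}H_{ij}^T)^{-1}$. We repeatedly use the identity

$$
\min_y\left(|G_{ij}x-H_{ij}y|^2+y^TJy\right)=x^TG_{ij}^TW_{ij}(J)G_{ij}x .
$$

For the linearized measurements on $\mathbb R^d$, the beliefs are Gaussian with mean $\sigma\zeta_i^{(l)}$ and covariance $\sigma^2(K_i^{(l)})^{-1}$. With $W_{ij}^{(l)}=W_{ij}(\alpha K_j^{(l-1)})$, they satisfy

$$
K_i^{(l)}=G_{i0}^TG_{i0}+\sum_{j\in\mathcal B_i}G_{ij}^TW_{ij}^{(l)}G_{ij},\tag{5}
$$

$$
K_i^{(l)}\zeta_i^{(l)}=G_{i0}^T\omega_{i0}+\sum_{j\in\mathcal B_i}G_{ij}^TW_{ij}^{(l)}\big(\omega_{ij}+H_{ij}\zeta_j^{(l-1)}\big).\tag{6}
$$

These are initialized in the same way as (3). For $\alpha=1$ they are the recursions of [2].

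## IV. Convergence Analysis of SPAWN

### A. Convergence of Information Matrices

Write (5) as $K^{(l)}=\mathcal R(K^{(l-1)})$. The first claim below uses the monotonicity argument of [2], [7].

**Lemma 1.** The matrices $K^{(l)}$ converge to a positive definite fixed point of $\mathcal R$. For any positive definite fixed point $K$, put $m=\max_{i,j}|H_{ij}(\alpha K_j)^{-1}H_{ij}^T|$ and $\psi(t)=t(1+m)/(t+m)$. Then

$$
\mathcal R(tK)\preceq\psi(t)K\quad(t\ge1),\qquad \mathcal R(tK)\succeq\psi(t)K\quad(0<t\le1).\tag{7}
$$

The fixed point is unique, and a small change of size $\varepsilon$ in the coefficients changes it by $O(\varepsilon)$.

*Proof.* By (2), $K^{(0)}\succ0$. The map $\mathcal R$ is monotone and bounded, and $K^{(1)}\succeq K^{(0)}$ because $\mathcal A_i\subset\mathcal B_i$. This gives convergence.

The matrices $W_{ij}(t\alpha K_j)$ and $W_{ij}(\alpha K_j)$ commute. The ratios of their eigenvalues are $t(1+\lambda)/(t+\lambda)$ with $0\le\lambda\le m$, which gives (7).

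Since $|\psi(t)-1|=m|t-1|/(t+m)$, the iterates of $\psi$ tend to one, and uniqueness follows. The same formula shows that a perturbed map preserves the order interval $[(1-C\varepsilon)K,(1+C\varepsilon)K]$, so it has a fixed point there. ∎

Let $W_{ij}=W_{ij}(\alpha K_j)$. Equation (6) has the form $\zeta^{(l)}=Q^{(l)}\zeta^{(l-1)}+\Gamma^{(l)}\omega$, where $Q^{(l)}\to Q$ and $\Gamma^{(l)}\to\Gamma$. The nonzero blocks of $Q$ are

$$
Q_{ij}=K_i^{-1}G_{ij}^TW_{ij}H_{ij},\qquad j\in\mathcal B_i .
$$

### B. Shape of the Beliefs

We first treat one message and omit its indices. We use the Brascamp–Lieb inequality in the following form [10], [11]. If $Y$ has density proportional to $e^{-V}$ on an ellipsoid, and $\nabla^2V\succeq A\succ0$ there, then $\operatorname{Var}\varphi(Y)\le\mathbb E[\nabla\varphi^TA^{-1}\nabla\varphi]$ for every $C^1$ function $\varphi$.

**Lemma 2.** Fix $J\succ0$, $0<\theta<\beta\le1$ and $\Lambda>0$. Let $\eta$ be small and $0<\rho\le\eta$. Suppose that $F$ is continuous, $F(0)=0$, and:

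- $F$ is $C^2$ on $B=\{y:y^TJy\le\rho^2\}$, with $(1-\eta)J\preceq\nabla^2F\preceq(1+\eta)J$ there;
- $F\ge\beta\rho^2/2$ outside the interior of $B$;
- the minimizer $\mu$ of $F$ satisfies $|\mu|\le\eta\rho$.

Let $|x|\le\Lambda\rho$ and $x^TG^TW(J)Gx\le\theta\rho^2$, and put $e=h(x,\mu)-\sigma\omega$. For small $\sigma$, uniformly in $F$ and $x$, the function $M=M[F]$ is $C^2$ at $x$, and

$$
G^TW((1-\eta)J)G-C\rho I\preceq\nabla^2M(x)\preceq G^TW((1+\eta)J)G+C\rho I,\tag{8}
$$

$$
|\nabla M(x)-G^TW(J)e|\le C\eta(|e|+\sigma).\tag{9}
$$

The constant $C$ does not depend on $\eta,\rho,\omega$ or $\sigma$.

*Proof.* Let $\Psi(x,y)=U(x,y)+F(y)$. For $y\in B$ and small $\sigma$, the Hessian of $U$ is $[G,-H]^T[G,-H]+O(\rho)$.

Let $y_0$ minimize $|Gx-Hy|^2+y^TJy$. The minimum is at most $\theta\rho^2$, and $|\nabla F(0)|\le C\eta\rho$. Hence $y_0^TJy_0\le\theta\rho^2$ and $\Psi(x,y_0)\le(\theta+C\eta)\rho^2/2$. It follows that $\Psi\le(\theta+\beta)\rho^2/4$ on a ball of radius $c\rho$ inside $B$. Outside the interior of $B$, we have $\Psi\ge\beta\rho^2/2$.

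Split the integral in (4) into its part $Z$ over $B$ and a remainder. The $x$-derivatives of order at most two are $O(\sigma^{-4}Z)$ for the first part. By Assumption 1(i), they are $O(\sigma^{-4}e^{-\beta\rho^2/(2\sigma^2)})$ for the remainder. Up to errors exponentially small in $\sigma^{-2}$, we may therefore replace $M$ by $-\sigma^2\log Z$ and integrate by parts on $B$ without boundary terms. These errors are absorbed in (8) and (9).

Let $Y$ have density proportional to $e^{-\Psi(x,\cdot)/\sigma^2}$ on $B$. Integration by parts reads $\mathbb E[\varphi\Psi_y]=\sigma^2\mathbb E\nabla\varphi$. For a unit vector $a$, take $\varphi=a^TU_x$. Then

$$
a^T\nabla^2M\,a=\mathbb E[a^TU_{xx}a]-\sigma^{-2}\operatorname{Var}\varphi .
$$

We have $\nabla\varphi=-H^TGa+O(\rho)$ and $\Psi_{yy}\succeq H^TH+(1-\eta)J-C\rho I$. The Brascamp–Lieb inequality gives the lower bound in (8).

For any vector $k$, expand $\operatorname{Var}(\varphi+k^T\Psi_y)\ge0$ and integrate by parts. This gives

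$$
a^T\nabla^2M\,a\le\mathbb E\big[a^TU_{xx}a+2k^TU_{yx}a+k^T\Psi_{yy}k\big]\le|Ga-Hk|^2+(1+\eta)k^TJk+C\rho(1+|k|^2).
$$

Choosing $k$ to minimize the first two terms on the right proves the upper bound.

For (9), put $X=Y-\mu$. Since $\nabla F(\mu)=0$,

$$
U_x=G^T(e-HX)+O(\eta(|e|+|X|)),\qquad \Psi_y=-H^T(e-HX)+JX+O(\eta(|e|+|X|)).
$$

The identity $\mathbb E[X^T\Psi_y]=d\sigma^2$ gives $\mathbb E|X|^2\le C(|e|^2+\sigma^2)$. The identity $\mathbb E\Psi_y=0$ then gives

$$
\mathbb EX=(J+H^TH)^{-1}H^Te+O(\eta(|e|+\sigma)).
$$

Substituting this in $\nabla M=\mathbb EU_x$ proves (9). ∎

We also need a global lower bound. Let $F'$ be the update of $F$, and suppose that the gradients of the $F_j$ are uniformly bounded near zero. Integrating only over $|y|\le\sigma$ gives $M_{ij}[\alpha F_j](0)\le o(1)$ as $\sigma\to0$. Bounding each integrand in (4) by its maximum therefore gives, uniformly in $x$,

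$$
2F_i'(x)\ge\min_{(y_j)}\Big\{|h_{i0}(x)|^2+\sum_j\big(|h_{ij}(x,y_j)|^2+2\alpha F_j(y_j)\big)\Big\}-o(1).\tag{10}
$$

**Lemma 3.** For fixed $\omega$, $i$ and $l$, the following hold as $\sigma\to0$.

(a) For each $\eta>0$, there is a neighborhood of zero, independent of $\sigma$, on which $|\nabla^2F_i^{(l)}-K_i^{(l)}|\le\eta$ for small $\sigma$.

(b) For each $\rho>0$, $\liminf_{\sigma\to0}\inf_{|x|\ge\rho}F_i^{(l)}(x)>0$.

(c) $\mu_i^{(l)}=\sigma\zeta_i^{(l)}+o(\sigma)$.

*Proof.* We use induction in the order in which the beliefs are computed. By (a)–(c), each incoming function $\alpha F_j$ satisfies the hypotheses of Lemma 2, with $\theta=1/2$ and $\beta=3/4$, for arbitrarily small $\eta$ and all sufficiently small $\rho$. Thus (8) and (5) give (a).

For (b), use (10) with $|x|\ge\rho$. All incoming $F_j$ are at least $-o(1)$. If every $y_j$ is close enough to zero, (2) bounds the measurement terms away from zero. Otherwise some $F_j(y_j)$ is bounded away from zero.

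Finally, (9) at $x=0$ and (6) give $\nabla F_i^{(l)}(0)=-\sigma K_i^{(l)}\zeta_i^{(l)}+o(\sigma)$. Together with (a) and (b), this gives (c). ∎

We now make these bounds uniform in $l$. Write $|x|_i^2=x^TK_ix$. By Assumption 1(iii), there is $\epsilon_0\in(0,1/8)$ such that

$$
G_{ij}^TW_{ij}G_{ij}\preceq(1-8\epsilon_0)K_i\qquad(j\in\mathcal B_i).
$$

Let $\gamma_*\ge\gamma$ be a constant for which (2) holds with $\mathcal B_i$ in place of $\mathcal A_i$.

In the rest of this subsection, constants depend only on the dimensions, $\alpha$, $\epsilon_0$, $\gamma_*$, the Lipschitz and local $C^3$ bounds, and upper and lower bounds on $K$. They do not depend on $\gamma$. This will be needed in Section V.

Put $g=c'\gamma$, where $c'$ is a small constant with $3nc'\le\epsilon_0$, and put $\beta_i=1-2\epsilon_0-3ig$. We call $F=(F_i)$, with $F_i(0)=0$, **$(\eta,\rho)$-regular** if

$$
(1-\eta)K_i\preceq\nabla^2F_i(x)\preceq(1+\eta)K_i\ \text{ for }|x|_i\le\rho,\qquad F_i(x)\ge\beta_i\rho^2/2\ \text{ for }|x|_i\ge\rho .
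$$

**Lemma 4.** There are constants $c',c''>0$ with the following property. Let $\eta$ be small, $\rho_*=c''\eta$, and $0<\rho\le\rho'\le\min(\rho_*,\rho\sqrt{1+g})$. Suppose that $F$ is $(\eta,\rho)$-regular, with minimizers satisfying $|\mu|\le\eta\sqrt\gamma\,\rho$. For small $\sigma$, uniformly in $F$, the update $F'$ is $(\eta,\rho')$-regular, and its minimizers satisfy

$$
\mu_i'-\mu_i=-K_i^{-1}\Big(\nabla U_{i0}(\mu_i)+\sum_{j\in\mathcal B_i}G_{ij}^TW_{ij}e_{ij}\Big)+O\Big(\eta\Big(|\nabla U_{i0}(\mu_i)|+\sum_{j\in\mathcal B_i}|e_{ij}|+\sigma\Big)\Big),\tag{11}
$$

where $e_{ij}=h_{ij}(\mu_i,\mu_j)-\sigma\omega_{ij}$.

*Proof.* For $|x|_i\le\rho'$, apply Lemma 2 to $\alpha F_j$, with $J=\alpha K_j$, radius $\sqrt\alpha\rho$, $\theta=1-7\epsilon_0$ and $\beta=1-3\epsilon_0$. By (7),

$$
(\psi(1-\eta)-C\rho)K_i\preceq\nabla^2F_i'(x)\preceq(\psi(1+\eta)+C\rho)K_i .
$$

Since $|\psi(1\pm\eta)-1|\le\eta m/(m+1/2)$, the required Hessian bounds hold if $c''$ is small.

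Next let $|x|_i\ge\rho$, and consider the expression in braces in (10). Call $y_j$ *inside* if $|y_j|_j<\rho$, and *outside* otherwise. An inside point satisfies

$$
2F_j(y_j)\ge(1-\eta)|y_j|_j^2-C|\mu||y_j|\ge(1-\epsilon_0)|y_j|_j^2-C|\mu|^2 .
$$

For small $\eta$, the terms $C|\mu|^2$ cost at most $g\rho^2$ in total. We show that, apart from these terms, the expression is at least $(\beta_i+3g)\rho^2$.

*Case 1: $y_j$ is outside for some $j\in\mathcal A_i$.* This neighbor contributes at least $\beta_j\rho^2$, and $\beta_j\ge\beta_i+3g$ because $j<i$.

*Case 2: all $y_j$ with $j\in\mathcal A_i$ are inside, but another is outside.* The Lipschitz property gives

$$
|h_{ij}(x,y_j)|^2+(1-\epsilon_0)|y_j|_j^2\ge c|h_{ij}(x,0)|^2 .
$$

By (2), the expression is at least $(\beta_n+c\gamma)\rho^2$. This suffices if $c'$ is small.

*Case 3: all $y_j$ are inside.* The same inequality gives the lower bound $c\gamma_*|x|^2$. This suffices when $|x|\ge\Lambda\rho$ for a large constant $\Lambda$. When $|x|\le\Lambda\rho$, we linearize $h$ and minimize over the $y_j$. The result is at least

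$$
(1-\epsilon_0)|x|_i^2-C\rho^3\ge(1-2\epsilon_0)\rho^2\ge(\beta_i+3g)\rho^2 .
$$

Thus $2F_i'(x)\ge(\beta_i+2g)\rho^2-o(1)\ge\beta_i\rho'^2$, and $F'$ is regular.

Both $\mu_i$ and $\mu_i'$ lie in $\{|x|_i<\rho'\}$. Hence $0=\nabla F_i'(\mu_i)+(K_i+O(\eta))(\mu_i'-\mu_i)$, and (9) gives (11). ∎

**Corollary 1.** Fix $\omega$ and a small $\eta$, and put $\varepsilon=\eta\sqrt\gamma\,\rho_*$. For every sufficiently large $L$, the family $F^{(L)}$ is $(\eta,\rho_*)$-regular for small $\sigma$. From then on, as long as $|\mu^{(l)}|\le\varepsilon$, regularity is preserved, (11) holds, and

$$
\mu^{(l+1)}=Q\mu^{(l)}+\sigma\Gamma\omega+O\big(\eta(|\mu^{(l)}|+\sigma+\sigma|\omega|)\big).\tag{12}
$$

*Proof.* Choose an iteration at which $K^{(l)}$ is sufficiently close to $K$. By Lemma 3, the beliefs at that iteration are $(\eta,\rho)$-regular for some $\rho>0$ independent of $\sigma$. Finitely many applications of Lemma 4 enlarge the radius to $\rho_*$ and maintain it until time $L$. During these steps, Lemma 3(c) supplies the hypothesis on $\mu$. The remaining claims follow from Lemma 4 by linearizing (11). ∎

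### C. Convergence of Beliefs

**Theorem 1.** Suppose that Assumption 1 holds and $r(Q)<1$. For every $\omega$ and all small $\sigma$, the beliefs (3) converge uniformly and geometrically as $l\to\infty$, and the estimates converge. Moreover,

$$
\lim_{\sigma\to0}\ \sup_{l\ge0}\big|\sigma^{-1}(\hat s^{(l)}-s)-\zeta^{(l)}\big|=0.\tag{13}
$$

In particular, the limiting error is $\sigma\zeta^\infty+o(\sigma)$, where $\zeta^\infty=(I-Q)^{-1}\Gamma\omega$.

*Proof.* Constants in this proof may depend on the model and on $\omega$.

*Step 1: the estimates.* We have $\zeta^{(l)}\to\zeta^\infty$. Given a small $\eta$, choose $L$ in Corollary 1 so that $|\zeta^{(l)}-\zeta^\infty|\le\eta$ for $l\ge L$. Use (12) in a norm in which $Q$ is a contraction. By induction, for small $\sigma$ and all $l\ge L$, the beliefs are regular and $|\mu^{(l)}/\sigma-\zeta^\infty|\le C\eta$. Lemma 3 covers $l<L$, which proves (13).

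Rescale by setting $\phi_i^{(l)}(z)=\sigma^{-2}F_i^{(l)}(\sigma z)$ and $V_{ij}(z,y)=\sigma^{-2}U_{ij}(\sigma z,\sigma y)$, and likewise $V_{i0}$. Regularity and the boundedness of $\Omega$ give $\phi_i^{(l)}(z)\ge c|z|^2-C$. As $\sigma\to0$ and $l\to\infty$ jointly, $\phi_i^{(l)}$ tends locally uniformly to

$$
\phi_i^*(z)=\tfrac12z^TK_iz-z^TK_i\zeta_i^\infty .
$$

*Step 2: the derivative of the update.* Up to constants, the rescaled update is

$$
\mathcal S(\phi)_i(z)=V_{i0}(z)-\sum_{j\in\mathcal B_i}\log\int e^{-V_{ij}(z,y)-\alpha\phi_j(y)}dy .
$$

Let $\phi$ be any convex combination of $\phi^{(l)}$ and $\phi^{(l+1)}$, and let $\mathcal L$ be the derivative of $\mathcal S^N$ at $\phi$.

Consider the tree of walks $v$ of length $|v|\le N$ from $i$, and let $j(v)$ be the endpoint of $v$. Give the root the value $z$. Given the value $z'$ of its parent, let $Y_v$ have density proportional to $\exp(-V(z',\cdot)-\alpha\mathcal S^{N-|v|}(\phi)_{j(v)})$, where $V$ belongs to the last link of $v$. The chain rule gives

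$$
(\mathcal Lf)_i(z)=\alpha^N\sum_{|v|=N}\mathbb Ef_{j(v)}(Y_v).
$$

We use the seminorm $\|f\|=\max_i\sup_z|f_i(z)-f_i(0)|/(1+|z|^2)$. We will show that $\|\mathcal L\|\le1/2$ for a suitable $N$, all large $l$ and all small $\sigma$. Assume that $f(0)=0$ and $\|f\|\le1$, and extend $f$ by zero outside its domain. Below, only constants written $C_N$ depend on $N$.

*Step 3: large $z$.* At an internal vertex, let $\mathcal E_v$ be the sum of its anchor term and the terms $V$ joining it to its children. At a leaf, let $\mathcal E_v=\phi_{j(v)}(Y_v)+C\ge c|Y_v|^2$. By (2) and the Lipschitz property,

$$
|Y_v|^2\le C\Big(1+\mathcal E_v+\sum_{v'}|Y_{v'}|^2\Big),
$$

where the sum is over the children with $j(v')<j(v)$. Repeated substitution stops within $n$ levels, so each $\mathcal E_v$ is used by at most $n$ vertices. Since $\alpha\ge1$,

$$
\sum_v\alpha^{|v|}|Y_v|^2\le C\sum_v\alpha^{|v|}\mathcal E_v+C_N .
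$$

For a density proportional to $e^{-\Phi}$, the quantity $-\log\int e^{-\Phi}$ equals $\mathbb E\Phi$ minus the differential entropy. For any $t>0$, that entropy is at most $t\,\mathbb E|Y|^2+\log\int e^{-t|y|^2}dy$. Apply this at every vertex with a small fixed $t$, and put $a_k=\alpha^k\sum_{|v|=k}\mathbb E|Y_v|^2$. We obtain the first inequality in

$$
c\sum_{k=0}^Na_k-C_N\le\mathcal S^N(\phi)_i(z)\le C|z|^2+C_N.\tag{14}
$$

The second follows by restricting every integral to the unit ball.

Applying (14) to the subtrees rooted at level $k$ gives $a_N\le Ca_k+C_N$. We average over $k$, as in Datko's stability argument [14], and use (14) again. This gives $a_N\le(C/N)|z|^2+C_N$, and hence

$$
|\mathcal Lf(z)-\mathcal Lf(0)|\le(C/N)|z|^2+C_N.\tag{15}
$$

*Step 4: bounded $z$.* Let $\mathcal L_0$ be the one-step derivative at $\phi^*$ for the linearized measurements. By (14), each transition density is at most $\exp(C|z'|^2+C_N-c|y|^2)$. Thus the $Y_v$ have bounded fourth moments when $z$ is bounded.

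As $\sigma\to0$ and $l\to\infty$, dominated convergence shows, level by level, that the transition densities tend locally uniformly to their Gaussian counterparts. Scheffé's lemma and the moment bound then give $\mathcal Lf-\mathcal L_0^Nf\to0$, uniformly in $f$, $\phi$ and bounded $z$.

*Step 5: the Gaussian operator.* We claim that $\|\mathcal L_0^N\|\to0$. In the Gaussian model, a child of a parent with value $z$ equals $T_{ij}z$ plus an independent nondegenerate Gaussian vector, where $T_{ij}=(\alpha K_j)^{-1}H_{ij}^TW_{ij}G_{ij}$. With $\lambda=m/(1+m)<1$,

$$
\alpha\sum_jT_{ij}^TK_jT_{ij}=\sum_jG_{ij}^T(W_{ij}-W_{ij}^2)G_{ij}\preceq\lambda K_i .
$$

Therefore $Y_v=T_vz+Z_v$, where $Z_v$ does not depend on $z$, and

$$
\mathbb E|Z_v|^2\le C,\qquad \alpha^N\sum_{|v|=N}|T_vz|^2\le C\lambda^N|z|^2 .
$$

By Gaussian smoothing, $\tilde f=\mathcal L_0f$ and its first two derivatives are bounded by $C(1+|y|^2)$. Treating $|a|\le1$ and $|a|>1$ separately, we get

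$$
|\tilde f_j(y+a)-\tilde f_j(y)-\nabla\tilde f_j(y)^Ta|\le C(1+|y|^2)|a|^2 .
$$

Take $y=Z_v$ and $a=T_vz$, and sum over the leaves. This shows that $\mathcal L_0^{N+1}f$ differs from its first-order Taylor polynomial at zero by at most $C\lambda^N|z|^2$.

On the coefficients of linear functions, $\mathcal L_0$ acts by the matrix with blocks $\alpha T_{ij}^T=K_iQ_{ij}K_j^{-1}$, which is similar to $Q$. The gradients of $\mathcal L_0^Nf$ at zero thus obey a stable linear recursion with geometrically decaying input. They tend to zero uniformly in $f$, which proves the claim.

*Step 6: contraction.* Choose $N$ with $\|\mathcal L_0^N\|\le1/4$ and with $C/N\le1/4$ in (15). Use (15) outside a large ball and Step 4 inside it. This gives $\|\mathcal L\|\le1/2$. Integrating along the segment from $\phi^{(l)}$ to $\phi^{(l+1)}$, we obtain

$$
\|\phi^{(l+N+1)}-\phi^{(l+N)}\|\le\tfrac12\|\phi^{(l+1)}-\phi^{(l)}\|
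$$

for small $\sigma$ and all large $l$. For fixed $\sigma$ the domain is compact, so the beliefs converge uniformly and geometrically. The estimates converge by the strong convexity in the definition of regularity. ∎

### D. Escape from the True Parameters

Let $\chi(\omega)=\limsup_l|\zeta^{(l)}|^{1/l}$ be the growth rate of the gSPAWN error. Since $\zeta^{(l)}$ is linear in $\omega$, the sublevel sets of $\chi$ are subspaces. Thus $\chi$ almost surely equals its maximum over the support of $\omega$, which we also denote by $\chi$. The condition $\chi>1$ says that $r(Q)>1$ and that the noise excites an unstable mode.

**Theorem 2.** Suppose that Assumption 1 holds and $\chi>1$. There are constants $\varepsilon,C>0$ such that, for almost every $\omega$ and all small $\sigma$, we have $|\hat s^{(l)}-s|>\varepsilon$ for some $l\le C\log(1/\sigma)$.

*Proof.* Choose $1<\lambda_1<\lambda_2<\chi$ so that no eigenvalue of $Q$ has modulus in $[\lambda_1,\lambda_2]$. Split $x=x_++x_-$ along the corresponding invariant subspaces. Choose a norm with $\|x\|=\max(\|x_+\|,\|x_-\|)$ and

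$$
\|Qx_+\|\ge\lambda_2\|x_+\|,\qquad\|Qx_-\|\le\lambda_1\|x_-\| .
$$

Put $t=(\lambda_2-\lambda_1)/4$ and $\bar\lambda=(\lambda_1+\lambda_2)/2$.

For large $l$, successive terms $x,x'$ of $\zeta^{(l)}$ satisfy $\|x'-Qx\|\le t\|x\|+tC_\omega$, for a constant $C_\omega$. If $\eta$ is small, independently of $\omega$, so do those of $\mu^{(l)}/\sigma$ while (12) applies. Under this inequality, the open set

$$
\mathcal C=\{x:\|x_+\|>\max(\|x_-\|,C_\omega)\}
$$

is invariant, and in it $\|x_+\|$ grows by a factor of at least $\bar\lambda$ per step. Outside it, $\max(\|x_-\|,C_\omega)$ grows by a factor of at most $\bar\lambda$.

Since $\chi>\bar\lambda$, we have $\zeta^{(L)}\in\mathcal C$ for all large $L$. By Lemma 3, $\mu^{(L)}/\sigma\in\mathcal C$ for small $\sigma$. The error then grows geometrically until it exceeds the constant $\varepsilon$ of Corollary 1. ∎

### E. Reciprocal Networks

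We call a network *reciprocal* if both ends of each link use the same measurement, and distinct measurements have independent noise. Then $h_{ji}(y,x)=h_{ij}(x,y)$ and $H_{ij}=-G_{ji}$. Let $R$ be the Jacobian of the vector of distinct measurements. The Cramér–Rao bound is $\sigma^2(R^TR)^{-1}$.

**Theorem 3.** Let a reciprocal network satisfy Assumption 1. The conclusions of Theorem 1 hold in each of the following cases:

(i) the links between sensors form a forest and carry scalar measurements;

(ii) the graph is arbitrary and $\alpha$ is sufficiently large.

In case (ii), $\operatorname{Cov}(\zeta^\infty)=(R^TR)^{-1}+O(\alpha^{-2})$.

*Proof.* Suppose that there are numbers $t_i>0$ with $t_iW_{ij}=t_jW_{ji}$ on every link, and put $\tilde K=\operatorname{diag}(t_iK_i)$. Then $\tilde KQ$ is symmetric, and

$$
x^T\tilde K(I\mp Q)x=\sum_it_i|G_{i0}x_i|^2+\sum_{\{i,j\}}\big|(t_iW_{ij})^{1/2}(G_{ij}x_i\pm G_{ji}x_j)\big|^2 .
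$$

If either form vanishes, (2) gives $x_1=0,x_2=0,\dots$ in turn. Hence $r(Q)<1$. In case (i), the numbers $t_i$ can be chosen successively along each tree.

In case (ii), $K$ is bounded below uniformly in $\alpha\ge1$, so $W_{ij}=I+O(1/\alpha)$. The argument above applies to the limit $W_{ij}=I$. By continuity, $r(Q)<1$ for large $\alpha$.

Write $\zeta^\infty=Z_\alpha\omega$, listing each distinct noise once. The limiting fixed-point equations are the normal equations, so $Z_\alpha=Z+O(1/\alpha)$ with $Z=(R^TR)^{-1}R^T$. If $\omega=Rx$, then $\zeta=x$ is fixed by (6), so $Z_\alpha R=I$. Therefore

$$
Z_\alpha Z_\alpha^T=(R^TR)^{-1}+(Z_\alpha-Z)(Z_\alpha-Z)^T,
$$

which proves the last claim. ∎

The limit $W_{ij}=I$ is the classical Jacobi iteration, used for relative measurements in [15]. The exponent $\alpha$ requires no additional communication.

## V. Application to Cooperative Localization with Range Measurements

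We return to SPAWN itself, with $\alpha=1$, and to the original coordinates. Indices are taken modulo 3. Let $z_k=(\cos\frac{2\pi k}3,\sin\frac{2\pi k}3)$, and let $s_k(\xi)$ be $z_k$ rotated counterclockwise by the angle $\xi$.

Anchor $k$ is at $2z_k$, sensor $k$ is at $s_k(-\delta)$, and $\Omega$ is the disk of radius 3 about the origin. Each sensor has a range measurement to every other node, and the network is reciprocal. The noise variances are:

- $\sigma^2c_k$ between sensors $k$ and $k+1$, where $(c_1,c_2,c_3)=(3,\,40/3,\,51/16)$;
- $\sigma^2q_k/3$ between sensor $k$ and anchor $k$, where $(q_1,q_2,q_3)=(21,\,4,\,141/2)$;
- $\sigma^2/w$ on the other six links, which we call weak.

Ranges to three non-collinear points determine a point of $\Omega$ with a Lipschitz inverse, because differences of squared ranges are affine. Hence Assumption 1 holds with $\mathcal A_k=\emptyset$ and $\gamma=cw$ for small $\delta$ and $w$. The initial estimates use only the anchors, and their errors are $O(\sigma)$ by Lemma 3.

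**Theorem 4.** There are fixed $\delta,w,C>0$ and a set of noise vectors of probability $1/2$ with the following property. For every $\omega$ in this set, all small $\sigma$, and **every** $l\ge C\log(1/\sigma)$,

$$
|\hat s_k^{(l)}-s_k(+\delta)|\le\delta/2,\qquad k=1,2,3 .
$$

Consequently, SPAWN is inconsistent:

$$
\liminf_{\sigma\to0}\ \liminf_{l\to\infty}\ \mathbb E\,|\hat s_k^{(l)}-s_k(-\delta)|^2\ge\delta^2/2 .
$$

The proof perturbs the network with $\delta=w=0$, which we solve first.

### A. A Reference Network

Describe a displacement $x_k$ from $z_k$ by its components along the two sides of the triangle:

$$
y_k^-=(z_k-z_{k-1})^Tx_k/\sqrt3,\qquad y_k^+=(z_{k+1}-z_k)^Tx_k/\sqrt3 .
$$

Let $e_k$ be the estimated minus the measured range between sensors $k$ and $k+1$. Let $\ell_k$ be $\sqrt3$ times the corresponding residual between sensor $k$ and anchor $k$. Collect these six residuals in a vector $e$. Without noise, to first order, $e=R_0x$, where

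$$
e_k=y_{k+1}^--y_k^+,\qquad\ell_k=y_k^+-y_k^- .
$$

Let $K_k$ be the matrix of the quadratic form

$$
\frac{(y_k^-)^2}{\Pi_k^-}+\frac{(y_k^+-y_k^-)^2}{q_k}+\frac{(y_k^+)^2}{\Pi_k^+},
$$

and put $t_k^\pm=\Pi_k^\pm/(\Pi_k^-+q_k+\Pi_k^+)$. The diagonal entries of $K_k^{-1}$ are $\Pi_k^\pm(1-t_k^\pm)$. Thus $K$ is a fixed point of (5) when

$$
\Pi_k^+=c_k+\Pi_{k+1}^-(1-t_{k+1}^-),\qquad\Pi_{k+1}^-=c_k+\Pi_k^+(1-t_k^+).
$$

The following values solve these six equations. The last two columns define a probability vector $\pi$.

| $k$ | $\Pi_k^-$ | $\Pi_k^+$ | $t_k^-$ | $t_k^+$ | $16074\,\pi_k^-$ | $16074\,\pi_k^+$ |
|---|---|---|---|---|---|---|
| 1 | 15 | 12 | 5/16 | 1/4 | 2848 | 3752 |
| 2 | 12 | 32 | 1/4 | 2/3 | 3704 | 1461 |
| 3 | 24 | 27/2 | 2/9 | 1/8 | 1413 | 2896 |

The main term of (11) is a local weighted least-squares step. At sensor $k$, it distributes $E_k=e_{k-1}+\ell_k+e_k$ over the three links in proportion to $\Pi_k^-,q_k,\Pi_k^+$. We write this step as $\Delta x=De$. Explicitly,

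$$
\Delta y_k^-=t_k^-E_k-e_{k-1},\qquad\Delta y_k^+=e_k-t_k^+E_k.\tag{16}
$$

The matrix $Q_0=I+DR_0$ therefore acts by

$$
y_k^-\mapsto(1-t_k^-)y_{k-1}^++t_k^-y_{k+1}^-,\qquad y_k^+\mapsto t_k^+y_{k-1}^++(1-t_k^+)y_{k+1}^- .
$$

It is stochastic and irreducible, with cycles of lengths two and three. Its eigenvalue 1 is simple, and all others lie strictly inside the unit circle. The table gives, for every $k$,

$$
\pi_k^-t_k^--\pi_k^+t_k^+=\pi_{k+1}^--\pi_k^+=-48/16074.\tag{17}
$$

These identities imply $\pi^TQ_0=\pi^T$.

Define $\Xi(x)=2\pi^Ty$. The infinitesimal rotation $s'(0)$ has all coordinates $y_k^\pm=1/2$, so $\Xi(s'(0))=1$. Let $e_*$ be the residual vector with $e_k=0$ and $\ell_k=\sqrt3$ for all $k$. By (16) and (17),

$$
\Xi(DR_0x)=0\ \text{ for all }x,\qquad\Xi(De_*)=-\kappa,\qquad\kappa=\frac{16\sqrt3}{893}>0.\tag{18}
$$

Thus equal residuals on the three radial links make the estimated triangle rotate. The cause is that the two ends of a link weight their common residual differently. Since $\prod_k\Pi_k^+/\prod_k\Pi_k^-=6/5$, the rescaling used in Theorem 3 cannot remove this asymmetry. A similar drift is known in formation control when neighbors disagree about their distance [16]. Here they agree, and the algorithm itself creates the asymmetry.

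### B. Proof of Theorem 4

We choose a large constant $\Lambda$, then a small $\eta$, then a much smaller $\delta$, and set $w=\eta\delta$. All four are fixed before $\sigma\to0$.

By Lemma 1, $K$ and $Q$ are within $O(\delta)$ of their reference values. Anchor $k$ and the two neighbors of sensor $k$ are not collinear, so $\gamma_*$ is bounded below. Any two of these three links have independent directions, so $\epsilon_0$ is also bounded below. The constants in Lemma 4, and those below, are therefore uniform in $\delta$ and $w$.

*Step 1: an invariant region.* Near $s(0)$, write the estimates uniquely as $\hat s=s(u-\delta)+\nu$ with $\Xi(\nu)=0$. The true positions correspond to $u=0$ and $\nu=0$. Choose a norm on $\ker\Xi$ with $\|Q_0\nu\|\le\lambda_0\|\nu\|$ and $\lambda_0<1$. Define

$$
\mathcal D=\Big\{(u,\nu):\ \frac{\sigma(1+|\omega|)}{\eta\delta}\le u\le3\delta,\quad\|\nu\|\le\Lambda\delta u\Big\}.
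$$

In $\mathcal D$ we have $|\mu|\le Cu\le C\delta$. The radius in Corollary 1 is $\varepsilon=c\eta^2\sqrt{\eta\delta}$, which is larger when $\delta$ is small. Hence regular beliefs remain regular, and (11) applies, as long as the estimates lie in $\mathcal D$.

Rotation preserves the ranges between sensors. The distance from $s_k(\xi)$ to anchor $k$ is $\sqrt{5-4\cos\xi}$, a smooth function of $\xi^2$ with expansion $1+\xi^2+O(\xi^4)$. In $\mathcal D$, therefore,

$$
e=R_0\nu+u(u-2\delta)e_*+O(\delta\|\nu\|+\eta\delta u).
$$

The weak links contribute $O(w|\mu|+\sigma|\omega|)=O(\eta\delta u)$ to the anchor gradients. By (11),

$$
\hat s'-\hat s=DR_0\nu+u(u-2\delta)De_*+O\big(\eta(\|\nu\|+\delta u)\big).
$$

The derivative of the coordinate map differs from its value at $s(0)$ by $O(\delta)$. Using (18), we obtain

$$
u'=u+\kappa u(2\delta-u)+O\big(\eta(\|\nu\|+\delta u)\big),\qquad\|\nu'\|\le(\lambda_0+C\eta)\|\nu\|+C\delta u.\tag{19}
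$$

Choose $\Lambda>2C/(1-\lambda_0)$. For small $\eta$ and $\delta$, (19) preserves the inequality $\|\nu\|\le\Lambda\delta u$ and gives

$$
\big|u'/u-1-\kappa(2\delta-u)\big|\le\kappa\delta/10 .
$$

Thus $u$ increases geometrically while $u\le1.8\delta$, and decreases geometrically while $u\ge2.2\delta$. Each step has size $O(\delta^2)$. It follows that $\mathcal D$ is invariant, and that after $O(\log(1/\sigma))$ steps $u$ stays in $[1.7\delta,2.3\delta]$. From then on,

$$
|\hat s_k-s_k(\delta)|\le0.3\delta+C\Lambda\delta^2\le\delta/2 .
$$

*Step 2: the noise excites an unstable mode.* The matrix $Q$ has a simple real eigenvalue $\lambda$ near 1, and its other eigenvalues lie strictly inside the unit circle. Its left eigenvector is $\Xi+O(\delta)$. Its right eigenvector can be written $v=s'(-\delta)+\nu_0$, with $\Xi(\nu_0)=0$ and $\|\nu_0\|\le C\delta$. We also take $\Lambda$ larger than this $C$.

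The radial ranges have derivative $-2\delta+O(\delta^3)$ along $s'(-\delta)$. Hence

$$
(Q-I)s'(-\delta)=-2\delta De_*+O(\delta^2+w).
$$

Applying the left eigenvector and (18) gives $\lambda=1+2\kappa\delta+O(\eta\delta)>1$.

For the rest of this step, define $y_k^\pm$ using the sides of the true triangle. In these coordinates, the links between sensors contribute diagonal matrices to (5). The anchor information matrix has off-diagonal entry $-1/q_k+O(\delta)<0$. Every $(K_k^{(l)})^{-1}$ is therefore entrywise positive, and $Q^{(l)}$ and $Q$ are nonnegative with the same zero pattern as $Q_0$.

Take zero noise on the links between sensors, and choose the anchor noise so that $G_{k0}^T\omega_{k0}=(1,1)^T$. This is possible because $G_{k0}$ has rank two. Then $\zeta^{(0)}>0$ and $\zeta^{(l)}\ge Q^{(l)}\zeta^{(l-1)}$ entrywise. For any $t<1$, we eventually have $Q^{(l)}\ge tQ$ entrywise. Comparison with the positive Perron vector of $Q$ gives $\chi=\lambda>1$.

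*Step 3: entry into the region.* For almost every $\omega$, the sequence $\zeta^{(l)}$ eventually lies in the set $\mathcal C$ from the proof of Theorem 2. Here the expanding subspace is spanned by $v$. Since $\zeta^{(l+1)}=Q\zeta^{(l)}+o(|\zeta^{(l)}|)$, the ratio of the other component to the component along $v$ tends to zero, and the latter eventually has constant sign. Thus

$$
\zeta^{(l)}=a_l(v+o(1)),\qquad a_l\to+\infty\ \text{ or }\ a_l\to-\infty .
$$

Replacing $\omega$ by $-\omega$ exchanges the two cases, so each has probability $1/2$.

In the first case, fix a large $L$. For small $\sigma$, the beliefs at time $L$ are regular by Corollary 1, and $\mu^{(L)}=\sigma\zeta^{(L)}+o(\sigma)$ by Lemma 3. Since $a_L$ is large and $\|\nu_0\|<\Lambda\delta$, the estimates lie in $\mathcal D$. Step 1 now proves the first assertion.

The error of each sensor is then at least $2\sin\delta-\delta/2\ge\delta$. Fatou's lemma gives the second assertion. ∎

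### C. Discussion

Since $\chi>1$, Theorem 2 applies to this network. The estimates therefore leave a fixed neighborhood of the truth for almost every $\omega$, including the half not covered by Theorem 4.

The example does not depend on exact symmetry. Perturbing the positions and the numbers $c_k,q_k$ by $O(w)$ changes the residuals, as functions of $\mu$, by $O(w|\mu|)$. The proof already allows such terms, so failure occurs on an open set of networks.

By Theorem 3(i), three sensors is the smallest number for which this failure can occur in a reciprocal range network satisfying Assumption 1. By Theorem 3(ii), a large enough exponent $\alpha$ removes it.

## VI. Conclusions

We have proved low-noise convergence and instability theorems for exact SPAWN with nonlinear measurements. In range-based localization, cooperation through SPAWN can turn consistent estimates into permanently wrong ones. Raising the broadcast beliefs to a fixed power prevents this on reciprocal networks that satisfy Assumption 1.

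The results concern a fixed network, and both the noise threshold and the required exponent depend on that network. We have not treated the boundary case $r(Q)=1$, or the case in which $r(Q)>1$ but the linearized noise excites no unstable mode.

## References

[1] H. Wymeersch, J. Lien, and M. Z. Win, "Cooperative localization in wireless networks," *Proc. IEEE*, vol. 97, no. 2, pp. 427–450, 2009.

[2] M. Leng, W. P. Tay, T. Q. S. Quek, and H. Shin, "Distributed local linear parameter estimation using Gaussian SPAWN," arXiv:1404.3145, 2014.

[3] J. Du and S. Ma, "Distributed frequency offsets estimation," arXiv:1801.07246, 2018.

[4] B. Li and N. Wu, "Convergence analysis of Gaussian SPAWN under high-order graphical models," *IEEE Signal Process. Lett.*, vol. 27, 2020.

[5] B. Li, N. Wu, Y.-C. Wu, and Y. Li, "Convergence-guaranteed parametric Bayesian distributed cooperative localization," *IEEE Trans. Wireless Commun.*, vol. 21, 2022.

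[6] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Comput.*, vol. 13, no. 10, pp. 2173–2200, 2001.

[7] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," arXiv:1611.02010, 2016.

[8] J. M. Mooij and H. J. Kappen, "Sufficient conditions for convergence of the sum-product algorithm," arXiv:cs/0504030, 2005.

[9] T. Yates, Y. Cheng, I. Alzugaray, D. Akarca, P. A. M. Mediano, and A. J. Davison, "Belief propagation converges to Gaussian distributions in sparsely-connected factor graphs," arXiv:2601.21935, 2026.

[10] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.

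[11] A. V. Kolesnikov and E. Milman, "Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary," *J. Geom. Anal.*, vol. 27, 2017.

[12] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011.

[13] T. Eren et al., "Rigidity, computation, and randomization in network localization," in *Proc. IEEE INFOCOM*, 2004.

[14] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, 1970.

[15] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Syst. Mag.*, vol. 27, no. 4, 2007.

[16] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Autom. Control*, vol. 61, no. 10, 2016.
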